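# On the maximal reduction of generic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iterated elimination of strictly dominated strategies, continued transfinitely, in games with finitely many players, arbitrary strategy sets and bounded payoffs. We prove that every such game lies within ε, in the supremum norm, of the centre of a ball of radius ε/3 in which all maximal reductions of all games have a common nonempty part. No continuity or compactness is assumed, and the perturbation preserves upper semicontinuity in own strategies. Consequently, outside a porous set, a bounded compact own-upper semicontinuous game has exactly one maximal reduction, and it is nonempty. The exceptional set cannot be removed. For dominance by countably supported mixed strategies, we prove that all maximal reductions are nonempty on an open dense set of bounded games.

**Keywords:** strict dominance, iterated elimination, maximal reduction, discontinuous games, porosity.

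## 1. Introduction

Since the work of Bernheim (1984) and Pearce (1984), iterated elimination has been the standard description of what rational players may choose. In a finite game, the elimination of strictly dominated strategies leaves a nonempty set that does not depend on the order of removal (Gilboa, Kalai and Zemel, 1990). Dufwenberg and Stegeman (2002) showed that both properties can fail in infinite games. They recovered both for compact continuous games and asked what can be said outside that class.

Most later work concerns uniqueness. Chen, Long and Luo (2007) allowed removed strategies to act as dominators and obtained a procedure that is order independent in every game, although its outcome may be empty. Apt (2007) and Luo, Qian and Qu (2020) gave sufficient conditions for the order independence of the usual procedure. Crescenzi (2026) characterized the games in which the two procedures agree.

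Less is known about whether anything survives. The results known to us rely on continuity, on complementarities (Milgrom and Roberts, 1990), or on the existence of an equilibrium in pure or countably additive strategies. Khan, Pedersen and Stinchcombe (2026) obtain finitely additive equilibria in all bounded games, but such equilibria can be concentrated on the set of dominated strategies (Whitmeyer, 2026).

Our starting point is Theorem 3 of Patriche (2013), which addresses both questions through the transfer continuity of Tian and Zhou (1995). Its part a) asserts uniqueness under a transfer continuity assumption, an intersection property and a compactness condition called property K. Its part b) asserts that a compact own-transfer upper continuous game with property K has a unique nonempty maximal reduction.

We first observe that property K at the nonempty maximal reductions is enough for part a). Part b) is false as stated (Example 1). Our main result, Theorem 2, shows that nonemptiness nevertheless holds **with no topological assumption, for all bounded games outside a porous set**, provided that transfinite reductions are allowed. Existence and uniqueness then hold together outside a porous subset of the bounded compact own-upper semicontinuous games. The same is true in the larger class of bounded games satisfying Crescenzi's condition.

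Section 2 fixes the terminology. Section 3 proves the results for pure strategies and shows why their restrictions are needed. Section 4 treats countably supported mixed strategies, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Parings and their reductions

Fix players $I=\{1,\dots,n\}$, $n\ge2$, and nonempty strategy sets $G_i$. Put $G=\prod_iG_i$ and $G_{-i}=\prod_{j\ne i}G_j$. A *game* is a family $u=(u_i)_{i\in I}$ of real functions on $G$. We write $u_i(x,t)$ with $x\in G_i$ and $t\in G_{-i}$. The axiom of choice is used freely.

A *paring* $H$ is a family of sets $H_i\subseteq G_i$. It is *nonempty* if every $H_i$ is nonempty. For $x,y\in G_i$, we write $y\succ_Hx$ if $H_{-i}\neq\emptyset$ and $u_i(y,t)>u_i(x,t)$ for all $t\in H_{-i}$. The relation $\succeq_H$ is defined with weak inequalities.

**Definition 1.** i) $H\to H'$ means that, for each $i$, $H_i'\subseteq H_i$ and every $x\in H_i\setminus H'_i$ satisfies $y\succ_Hx$ for some $y\in H_i$.

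ii) $H$ is a *reduction* if there are an ordinal $\lambda$ and parings $(A^\alpha)_{\alpha\le\lambda}$ with $A^0=G$, $A^\lambda=H$ and $A^\alpha\to A^{\alpha+1}$ for $\alpha<\lambda$, intersections being taken at limit ordinals.

iii) A reduction $H$ is *maximal* if $H\to H'$ forces $H'=H$.

Every reduction can be continued to a maximal one, which may be empty. Dufwenberg and Stegeman, and Patriche, take $\lambda\le\omega$. Arbitrary ordinals are used by Lipman (1994), Chen, Long and Luo (2007) and Crescenzi (2026).

**Definition 2.** A nonempty paring $C$ is *self-supporting* if there are no $i\in I$, $x\in C_i$ and $y\in G_i$ with $y\succ_Cx$.

The following observation is standard.

**Lemma 1.** *A self-supporting paring is contained in every reduction. This remains true if removed strategies may act as dominators.*

*Proof.* If $C\subseteq A^\alpha$, then $y\succ_{A^\alpha}x$ implies $y\succ_Cx$. Hence no strategy of $C$ is removed at stage $\alpha$. The inclusion also passes to intersections. ∎

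### 2.2. Conditions on dominance

Whenever topological notions occur, the $G_i$ are Hausdorff spaces. A game is *compact* if all $G_i$ are compact. It is *own-upper semicontinuous* if all the functions $u_i(\cdot,t)$ are upper semicontinuous.

**Definition 3** (Patriche, 2013). For $z\in G_i$, let $U(z)=\{z'\in G_i:z'\succeq_Hz\}$. The relation $\succ_H$ has *property K* if, for all $i$ and $y\in G_i$, some $z\succeq_Hy$ has $U(z)$ compact.

**Definition 4** (Crescenzi, 2026). A nonempty paring $H$ is *completely bounded* if, whenever $x\in H_i$ and $y\succ_Hx$ for some $y\in G_i$, there is $z\in G_i$ such that $z\succ_Hx$ and no $z'\in G_i$ satisfies $z'\succ_Hz$.

We say that a game has *property B* if all its nonempty maximal reductions are completely bounded.

### 2.3. Porous sets of games

Let $\mathcal B$ be the Banach space of bounded games on $G$, with the norm $\|u\|=\max_i\sup_G|u_i|$.

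**Definition 5.** Let $\mathcal N\subseteq\mathcal C\subseteq\mathcal B$. The set $\mathcal N$ is *porous in* $\mathcal C$ if there is $c>0$ with the following property. For all $u\in\mathcal C$ and $\varepsilon>0$, there is $v\in\mathcal C$ such that $\|v-u\|\le\varepsilon$ and the open ball of radius $c\varepsilon$ about $v$ misses $\mathcal N$.

A porous set is nowhere dense, so its complement contains an open dense subset of $\mathcal C$.

## 3. Existence and uniqueness without continuity

### 3.1. Uniqueness

The first lemma removes the continuity assumption from Patriche's version of the Dufwenberg–Stegeman Lemma. It adapts the classical argument for maximal elements of compact preordered spaces (Wallace, 1945).

**Lemma 2.** *A nonempty paring $H$ is completely bounded if $\succ_H$ has property K, or if the payoffs take finitely many values.*

*Proof.* Let $y\succ_Hx$, and assume property K. The family of those sets $U(z)$, $z\succeq_Hy$, that are compact is nonempty. Any nonempty chain in this family has a common point $z'$. Property K gives $z''\succeq_Hz'$ with $U(z'')$ compact, and $U(z'')$ lies in every member of the chain. By Zorn's lemma the family has a minimal member $U(z)$, and $z\succ_Hx$.

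Suppose that $z'\succ_Hz$. Property K then gives $z''\succeq_Hz'$ with $U(z'')$ compact and $U(z'')\subseteq U(z)\setminus\{z\}$. This contradicts minimality.

If the payoffs take finitely many values, fix $t\in H_{-i}$ and let $z$ maximize $u_i(\cdot,t)$ among the strategies that dominate $x$. ∎

**Theorem 1.** *In a game with property B, a nonempty maximal reduction is the only maximal reduction. Property B holds in each of the following cases:*

*i) $\succ_H$ has property K for every nonempty maximal reduction $H$;*

*ii) the game is compact and own-upper semicontinuous;*

*iii) the payoffs take finitely many values.*

The first assertion and case ii) are known (Dufwenberg and Stegeman, 2002; Crescenzi, 2026). We include the short argument.

*Proof.* Cases i) and iii) follow from Lemma 2. In case ii) every $U(z)$ is closed, hence compact, so i) applies.

Assume property B and let $M$ be a nonempty maximal reduction. Suppose that some $x\in M_i$ is dominated on $M$ by a strategy in $G_i$, and take $z$ as in Definition 4. Then $z$ is undominated on every paring containing $M$, so it was never removed. Thus $z\in M_i$ and $z\succ_Mx$, contrary to maximality. Hence $M$ is self-supporting.

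By Lemma 1, any maximal reduction $M'$ contains $M$. In particular $M'$ is nonempty, and by symmetry $M'\subseteq M$. ∎

**Remark 1.** Patriche's intersection property says that the union and the intersection, over $t\in G_{-i}$, of the sets $\{y:u_i(y,t)\ge u_i(x,t)\}$ coincide. Each player's ranking is then independent of the opponents' strategies, so $\succeq_H$ is the same for all nonempty $H$. Her Theorem 3 a) is therefore contained in case i).

### 3.2. A tie-breaking lemma

Making a maximizer robust by a small bump is a familiar device in generic optimization (see Deville and Revalski, 2000, for porosity results). In a game, the strategies we favour must also supply the profiles against which the favoured strategies of the other players do well. The next lemma arranges this for all players at once.

**Lemma 3.** *Let $f$ be a bounded game with integer payoffs. There are a nonempty paring $C$ and functions $g_i:G\to\{0,1\}$ such that, for each $i$:*

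*i) for every $t\in G_{-i}$, the set $\{x:g_i(x,t)=1\}$ is finite;*

*ii) for all $x\in C_i$ and $y\in G_i\setminus\{x\}$, there is $t\in C_{-i}$ such that either $f_i(x,t)>f_i(y,t)$, or*
$$f_i(x,t)=f_i(y,t),\qquad g_i(x,t)=1,\qquad g_i(y,t)=0 .$$

*Proof.* We write "$y\ge x$ on $T$" if $f_i(y,t)\ge f_i(x,t)$ for all $t\in T$. Call a nonempty paring $H$ *cofinal* if, for all $i$ and $y\in G_i$, some $y'\in H_i$ satisfies $y'\ge y$ on $H_{-i}$. The paring $G$ is cofinal. Choose a cofinal $H$ for which the cardinal
$$\kappa=\min_i|H_{-i}|$$
is least, and number the players so that $|H_{-1}|=\kappa$. Then $|H_i|\le\kappa$ for $i\ne1$.

*Step 1: the case of finite $\kappa$.* The strategies in $H_1$ induce finitely many payoff functions on $H_{-1}$. Keeping one strategy for each of them gives a finite cofinal paring. Among the finite cofinal parings, choose $C$ with $\sum_i|C_i|$ least. No distinct $x,y'\in C_i$ satisfy $y'\ge x$ on $C_{-i}$, since $x$ could then be deleted.

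Let $g_i(x,t)=1$ exactly when $x\in C_i$. Then i) holds. Given $x$ and $y$ as in ii), choose $y'\in C_i$ with $y'\ge y$ on $C_{-i}$, taking $y'=y$ if $y\in C_i$. If $y'\ne x$, some $t\in C_{-i}$ has $f_i(x,t)>f_i(y',t)\ge f_i(y,t)$. If $y'=x$, then $y\notin C_i$ and every $t\in C_{-i}$ satisfies ii).

From now on $\kappa$ is infinite. Say that $x\in H_i$ is *protected on* $T\subseteq H_{-i}$ if there is a family $\mathcal E$ of at most $\kappa$ subsets of $T$, each of cardinality $\kappa$, with the following property. Whenever $y\in H_i$ and $y\ge x$ on $T$, some $E\in\mathcal E$ satisfies
$$|\{t\in E:f_i(y,t)>f_i(x,t)\}|<\kappa. \tag{1}$$
Taking $y=x$ shows that $\mathcal E\neq\emptyset$. A strategy protected on $T$ is protected on every larger subset of $H_{-i}$.

*Step 2: a paring whose strategies are all protected.* Define a decreasing sequence of parings by
$$H_i^\beta=\{x\in H_i: x\text{ is protected on }H^\alpha_{-i}\text{ for all }\alpha<\beta\}.$$
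Thus $H^0=H$. We prove by induction that every $H^\beta$ is cofinal.

Let $\beta>0$, and fix $i$ and $y_0\in G_i$. For $\alpha<\beta$, put $T^\alpha=H^\alpha_{-i}$. The induction hypothesis and the minimality of $\kappa$ give $|T^\alpha|\ge\kappa$. Put
$$D=\bigcap_{\alpha<\beta}T^\alpha,\qquad Y=\{y\in H_i:y\ge y_0\text{ on }D\}.$$
We do not assume that $D$ is nonempty. The set $Y$ is nonempty because $H$ is cofinal.

For $y\in Y$, let $\ell(y)$ be the largest integer $\ell$ such that
$$|\{t\in T^\alpha:f_i(y,t)\ge\ell\}|\ge\kappa\quad\text{for all }\alpha<\beta .$$
Since $f$ is bounded, $\ell(y)$ exists and takes finitely many values. Choose $x\in Y$ that maximizes it. For each distinct set $T$ among the $T^\alpha$, choose $E(T)\subseteq T$ of cardinality $\kappa$ on which $f_i(x,\cdot)\ge\ell(x)$.

Fix $\alpha<\beta$, and let $y\in H_i$ satisfy $y\ge x$ on $T^\alpha$. Then $y\in Y$, so $\ell(y)\le\ell(x)$. Hence, for some $\gamma(y)<\beta$, the inequality $f_i(y,t)>\ell(x)$ holds at fewer than $\kappa$ points of $T^{\gamma(y)}$. As the sets decrease, we may take $\gamma(y)\ge\alpha$. The set $E(T^{\gamma(y)})\subseteq T^\alpha$ then satisfies (1).

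At most $\kappa$ sets arise in this way. For $i\ne1$, this follows from $|H_i|\le\kappa$. For $i=1$, the decreasing sequence $(T^\gamma)$ of subsets of $H_{-1}$ has at most $\kappa$ distinct terms, since each strict decrease loses a new point.

Therefore $x$ is protected on every $T^\alpha$, that is, $x\in H_i^\beta$. Moreover $x\ge y_0$ on $D\supseteq H^\beta_{-i}$. Since $i$ and $y_0$ were arbitrary, $H^\beta$ is nonempty and cofinal.

For some $\beta$ we have $H^{\beta+1}=H^\beta$. Call this nonempty paring $P$. Every $x\in P_i$ is protected on $P_{-i}$.

*Step 3: reducing the set of player 1.* For $i\ne1$ and $x\in P_i$, form a set $W_{i,x}\subseteq P_{-i}$ as follows. Take the union of a family that protects $x$ on $P_{-i}$. For each $y\in H_i$ for which $y\ge x$ fails on $P_{-i}$, add one point where it fails. Then $W_{i,x}$ is nonempty, $|W_{i,x}|\le\kappa$, and $x$ is protected on $W_{i,x}$.

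Let $C_1\subseteq P_1$ consist of the strategies of player 1 that occur in these sets, and let $C_i=P_i$ for $i\ne1$. The paring $C$ is nonempty and $|C_i|\le\kappa$ for all $i$. Since $C_{-1}=P_{-1}$ and $W_{i,x}\subseteq C_{-i}$, every $x\in C_i$ is protected on $C_{-i}$, by a family that we denote $\mathcal E_x$.

*Step 4: breaking the ties.* We use the classical disjoint refinement argument (see Comfort and Negrepontis, 1974). Fix $i$. List the pairs $(x,E)$, with $x\in C_i$ and $E\in\mathcal E_x$, in a sequence of length $\kappa$ in which each pair occurs $\kappa$ times. At each place, pick a point of the corresponding $E$ that was not picked earlier. This yields pairwise disjoint sets $B(x,E)\subseteq E$ of cardinality $\kappa$.

Let $g_i(x,t)=1$ exactly when $x\in C_i$ and $t\in B(x,E)$ for some $E\in\mathcal E_x$. For each $t$, at most one $x$ has $g_i(x,t)=1$. This proves i).

Let $x\in C_i$ and $y\ne x$. Choose $y'\in H_i$ with $y'\ge y$ on $H_{-i}$. If $y'\ge x$ fails at some $t\in C_{-i}$, then $f_i(x,t)>f_i(y,t)$. Otherwise (1) holds for $y'$ and some $E\in\mathcal E_x$, so some $t\in B(x,E)$ has
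$$f_i(x,t)\ge f_i(y',t)\ge f_i(y,t).$$
At this point $g_i(x,t)=1$ and $g_i(y,t)=0$. This proves ii). ∎

### 3.3. The main theorem

**Theorem 2.** *Let the strategy sets be arbitrary, let $u\in\mathcal B$ and let $\varepsilon>0$. There are a game $v$ with $\|v-u\|\le\varepsilon$ and a nonempty paring $C$ with the following properties.*

*a) The game $v$ takes finitely many values. If $u$ is own-upper semicontinuous, then so is $v$.*

*b) If $\|w-v\|\le\varepsilon/3$, then $C$ is self-supporting in $w$. Hence every maximal reduction of $w$ contains $C$.*

*c) If $\|w-v\|\le\varepsilon/3$ and $w$ has property B, then $w$ has exactly one maximal reduction, and it is nonempty. This applies in particular to $w=v$.*

*Proof.* Put $h=4\varepsilon/3$ and apply Lemma 3 to $f_i=\lfloor u_i/h\rfloor$. Define
$$v_i=h\left(f_i+\tfrac12g_i+\tfrac14\right).$$
Since $-h<hf_i-u_i\le0$, we have $|v_i-u_i|\le3h/4=\varepsilon$.

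a) Clearly $v$ takes finitely many values. Suppose that $u_i(\cdot,t)$ is upper semicontinuous. Then so is $f_i(\cdot,t)$, because $f_i\ge k$ is equivalent to $u_i\ge kh$ for integers $k$. The function $g_i(\cdot,t)$ is the indicator of a finite, hence closed, set. So $v_i(\cdot,t)$ is upper semicontinuous.

b) Let $x\in C_i$ and $y\ne x$. In both alternatives of Lemma 3 ii), the point $t\in C_{-i}$ satisfies
$$v_i(x,t)-v_i(y,t)\ge h/2=2\varepsilon/3.$$
Thus $w_i(x,t)\ge w_i(y,t)$, and $C$ is self-supporting in $w$. Now apply Lemma 1.

c) This follows from b) and Theorem 1. ∎

**Corollary 1.** *a) Outside a set porous in $\mathcal B$, all maximal reductions of a bounded game are nonempty, and so is the order independent outcome of the procedure of Chen, Long and Luo.*

*b) Let $\mathcal C$ be the class of bounded games with property B or, if the $G_i$ are compact, the class of bounded own-upper semicontinuous games. Outside a set porous in $\mathcal C$, every game in $\mathcal C$ has exactly one maximal reduction, and it is nonempty.*

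*Proof.* Part a) follows from Theorem 2 b) and Lemma 1. In part b), Theorem 2 a) and Theorem 1 show that $u\in\mathcal C$ implies $v\in\mathcal C$. All games in $\mathcal C$ have property B, so Theorem 2 c) applies. In both parts $c=1/3$. ∎

**Corollary 2.** *Every game with finitely many payoff values has exactly one maximal reduction, and it is nonempty.*

*Proof.* Replacing payoffs by their ranks does not change dominance. The paring given by Lemma 3 is then self-supporting. Apply Lemma 1 and Theorem 1. ∎

### 3.4. The limits of the theorem

Examples 1–4 are symmetric two-player games, and $u(x,t)$ is the payoff of $x$ against $t$. Let $\mathbb N=\{1,2,\dots\}$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification.

**Example 1** (the exceptional set is needed). On $\overline{\mathbb N}$, put $u(\infty,t)=0$ for all $t$. For $m,k\in\mathbb N$, put
$$u(m,\infty)=2^{-m},\qquad u(m,k)=\begin{cases}1-2^{-m}&\text{if }m\le k+1,\\0&\text{if }m>k+1.\end{cases}$$
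Strategy $1$ dominates $\infty$. When both players have the set $\{k,k+1,\dots\}$, strategy $k+1$ dominates $k$. So the empty paring is reached in $\omega$ rounds.

The game is compact and continuous in own strategies. By Theorem 1, it has no nonempty maximal reduction. It satisfies the stated hypotheses of Theorem 3 b) of Patriche (2013), whose proof also uses the intersection property. Applying Theorem 2 to this game also shows that the radius $\varepsilon/3$ cannot be replaced by $\varepsilon$, so its linear order is optimal.

**Example 2** (boundedness is needed). On $\mathbb N$, let $u(m,k)=-|m-k-1|$. In every game at uniform distance less than $1/2$ from $u$, strategy $k+1$ dominates $k$ on $\{k,k+1,\dots\}$. All these games have an empty maximal reduction.

**Example 3** (transfinite reductions are needed). Add an isolated point $a$ to $\overline{\mathbb N}$. Put $u(\infty,t)=1$ for all $t$. For $k\in\mathbb N$, put $u(k+1,k)=3$ and $u(a,k)=2$. All other payoffs are $0$. This game is compact and own-upper semicontinuous. Let $\|w-u\|<1/2$.

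Since $k+1$ is the best reply to $k$, all integers greater than $r$ survive $r$ rounds. Strategy $a$ is undominated while the opponent has two integers. So $a$ belongs to every reduction of $w$ of length at most $\omega$.

Strategy $\infty$ is the best reply to itself and is never removed. A maximal reduction contains no integer, since the least integer held by either player would be dominated by $\infty$. It then cannot contain $a$ either. Thus $w$ has no maximal reduction of length at most $\omega$.

**Example 4** (the reduction need not be compact). On $\overline{\mathbb N}$, put $u(k,k)=2$ for $k\in\mathbb N$ and $u(1,t)=1$ for $t\ne1$. All other payoffs are $0$. This game is compact and own-upper semicontinuous. If $\|w-u\|<1/2$, then every integer is the best reply to itself and $1$ dominates $\infty$. So the maximal reduction of $w$ is $\mathbb N\times\mathbb N$.

Finally, property B cannot be omitted from Theorem 2 c).

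**Proposition 1.** *For suitable strategy sets, the two-player games with more than one maximal reduction are dense in an open ball of $\mathcal B$.*

*Proof.* Let $T$ be the ordinal $\beth_\omega$. We use two classical facts.

- For every $N\in\mathbb N$ and every finite colouring of the subsets of $T$ with at most $N$ elements, there is a subset of order type $\omega_1$ in which the colour of a set depends only on its size (Erdős and Rado, 1956).
- For every finite alphabet there is $N$ such that, among any words of lengths $1,2,\dots,N$, one is a subsequence of a longer one (Higman, 1952, combined with König's lemma).

Let $Y$ be the family of finite subsets of $T$. Put $G_1=\{z_t:t\in T\}\cup\{c\}\cup Y$ and $G_2=T\cup\{a\}$. The payoffs $u$ are as follows.

- For player 1, $z_t$ earns $2$ against $t$ and $1$ otherwise, and $c$ always earns $3$. A strategy $y\in Y$ earns $4$ against the elements of $y\cup\{a\}$ and $0$ otherwise.
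- For player 2, $a$ always earns $1$. A strategy $t\in T$ earns $2$ against $z_t$ and $0$ otherwise.

Let $v$ take finitely many values, with $\|v-u\|<1/2$. Such games are dense in this ball. For nonempty $F\in Y$, divide the strategies $y\supseteq F$ into classes according to the restriction of $v_1(y,\cdot)$ to $F\cup\{a\}$. We claim that for some $F$ all classes are infinite.

If not, choose for each $F$ a strategy $y_F\supseteq F$ in a finite class. Colour $F$ by the word whose letters are the pairs $(v_1(y_F,t),v_1(y_F,a))$, for $t\in F$ in increasing order. The two facts give $k<m$ and a set $T_0$ of order type $\omega_1$ such that the common word of its $k$-element subsets is a subsequence of the common word of its $m$-element subsets.

Let $F$ consist of the elements of $T_0$ in positions $\omega,\omega\cdot2,\dots,\omega\cdot k$. There are infinitely many $m$-element sets $F'\subseteq T_0$ in which $F$ occupies the places of that subsequence. Each $y_{F'}$ lies in the class of $y_F$. Since $y_{F'}$ is finite and contains $F'$, infinitely many of them are distinct. This contradiction proves the claim.

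Take $F$ as in the claim. Add an arbitrarily small constant to the payoff of each $y\supseteq F$, so that no class has a largest constant. This gives a game $w$ as close to $v$ as we wish, with $\|w-u\|<1/2$.

In $w$, first remove the $z_t$ with $t\notin F$, which are dominated by $c$. Next remove $T\setminus F$, whose elements are now dominated by $a$. Then remove $c$ and all $y\supseteq F$ together. This is allowed because the strategy $F$ dominates $c$, and each $y\supseteq F$ is dominated within its class.

From then on, $z_t$ and $t$ survive for all $t\in F$. Indeed, $t$ is the best reply to $z_t$, while $z_t$ beats every other $z_s$ at $t$ and every remaining $y$ at a point of $F\setminus y$. A different maximal reduction results if all the $z_t$ are removed in the first round. ∎

## 4. Dominance by mixed strategies

### 4.1. Mixed reductions

Since no measurability is assumed, we use mixed strategies with countable support. A *mixed reduction* is defined as in Definition 1, except that $x\in H_i$ may be removed when $H_{-i}\neq\emptyset$ and some countably supported probability $\mu$ on $H_i$ satisfies
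$$\sum_y\mu(y)u_i(y,t)>u_i(x,t)\quad\text{for all }t\in H_{-i}.$$

For a bounded game $u$ and an ultrafilter $p$ on $G_{-i}$, let $u_i(x,p)$ be the limit of $u_i(x,\cdot)$ along $p$. If $u$ takes finitely many values, this limit is the constant value of $u_i(x,\cdot)$ on some member of $p$. We regard ultrafilters as finitely additive probabilities and extend the notation linearly to their convex combinations.

### 4.2. Nonemptiness of mixed reductions

**Theorem 3.** *Let $u$ take values in $[0,1]$ and let $0<\varepsilon\le1$. There are a game $v$ with $\|v-u\|\le\varepsilon$ and a nonempty paring $C$ that is contained in every mixed reduction of every game $w$ with $\|w-v\|<\varepsilon^2/8$. Consequently, all maximal mixed reductions are nonempty on an open dense subset of $\mathcal B$.*

*Proof.* Put $\theta=\varepsilon/2$ and $f_i=\theta\lfloor u_i/\theta\rfloor$. We construct $v$ and $C$ so that, for each $x\in C_i$, some convex combination $\Lambda_x$ of ultrafilters containing $C_{-i}$ satisfies
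$$v_i(x,\Lambda_x)\ge v_i(y,\Lambda_x)+\theta^2\quad\text{for all }y\in G_i\setminus\{x\}. \tag{2}$$

This suffices. If $\|w-v\|<\theta^2/2$, then $w_i(y,\Lambda_x)<w_i(x,\Lambda_x)$ for all $y\neq x$. Suppose that $\mu$ dominates $x$ on $C_{-i}$ in the game $w$. Then $\mu(x)<1$, and uniform convergence of the series gives $\sum_y\mu(y)w_i(y,\Lambda_x)\ge w_i(x,\Lambda_x)$, a contradiction. The induction of Lemma 1 now applies. The last assertion of the theorem follows by rescaling payoffs.

*Step 1: limit best replies.* Call $x$ a *limit best reply on* $T\subseteq G_{-i}$ if it maximizes $f_i(\cdot,p)$ over $G_i$ for some ultrafilter $p$ containing $T$. Put
$$H_i^\beta=\{x\in G_i:x\text{ is a limit best reply on }H_{-i}^\alpha\text{ for all }\alpha<\beta\}.$$
By induction these sets are nonempty. Indeed, a chain of nonempty sets lies in an ultrafilter $p$, and $f_i(\cdot,p)$ takes finitely many values. The sequence stabilizes at a nonempty paring $H$. A limit best reply on a set is one on every larger set, so $H_i$ is exactly the set of limit best replies on $H_{-i}$.

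Number the players so that $\kappa=|H_{-1}|=\min_i|H_{-i}|$.

*Step 2: the case of finite $\kappa$.* Choose a maximizer $b_i(t)$ of $f_i(\cdot,t)$ for each $t\in G_{-i}$. The map $s\mapsto(b_i(s_{-i}))_{i\in I}$ sends $\prod_iH_i$ into its finite subset $b_1(H_{-1})\times H_{-1}$. It therefore has a periodic orbit. Let $C_i$ be the set of $i$-th coordinates of this orbit.

Obtain $v_i$ from $f_i$ by adding $\theta$ at the points $(b_i(t),t)$. Then $\|v-u\|\le\theta$. Each $x\in C_i$ equals $b_i(t)$ for some $t\in C_{-i}$, and (2) holds for the principal ultrafilter at $t$.

*Step 3: balancing the cardinalities.* Now let $\kappa$ be infinite. For each $j\ne1$, select $\kappa$ points of $H_{-j}$. For each $x\in H_j$ and each finite $S\subseteq H_j$, also select a point $t\in H_{-j}$ with $f_j(x,t)\ge f_j(y,t)$ for all $y\in S$. Such a point exists because $x$ is a limit best reply.

Let $C_1$ consist of the strategies of player 1 that occur in the selected points, and let $C_j=H_j$ for $j\ne1$. Then $|C_i|\le\kappa=|C_{-i}|$ for all $i$.

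Each $x\in C_i$ maximizes $f_i(\cdot,p_x)$ over $G_i$ for some ultrafilter $p_x$ containing $C_{-i}$. For $i=1$ this holds because $C_{-1}=H_{-1}$. For $i\ne1$, the sets
$$\{t\in C_{-i}:f_i(x,t)\ge f_i(y,t)\},\qquad y\in H_i,$$
have the finite intersection property, so they lie in an ultrafilter $p_x$. Then $x$ maximizes $f_i(\cdot,p_x)$ over $H_i$, and by Step 1 the set $H_i$ contains a maximizer over $G_i$.

*Step 4: separating the strategies.* Fix $i$, and put $X=C_i$ and $T=C_{-i}$. Choose an ultrafilter $q$ containing $T$ all of whose members have at least $\kappa$ elements. We adapt Hausdorff's (1936) construction of independent sets.

For all pairs $R\subseteq S\subseteq X$ with $S$ finite, choose distinct points $t(S,R)\in T$ such that
$$f_i(y,t(S,R))=f_i(y,q)\quad\text{for all }y\in S.$$
This is possible because there are at most $\kappa$ pairs and each has $\kappa$ candidates. For $y\in X$, let $D_y=\{t(S,R):y\in R\}$. Let $A_y$ be whichever of $D_y$ and $T\setminus D_y$ belongs to $p_y$.

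Fix $x\in X$. For every finite $S\subseteq X$ containing $x$, we can choose $R$ so that $t(S,R)$ lies in $A_x$ and in no $A_y$ with $y\in S\setminus\{x\}$. By the finite intersection property, there is an ultrafilter $q_x$ containing $T$ such that
$$A_x\in q_x,\qquad A_y\notin q_x\quad(y\in X\setminus\{x\}),\qquad f_i(y,q_x)=f_i(y,q)\quad(y\in X).$$
Put $\Lambda_x=(1-\theta)p_x+\theta q_x$. Then $\Lambda_x(A_x)=1$, and $\Lambda_x(A_y)\le1-\theta$ for $y\in X\setminus\{x\}$.

Define $v_i(y,t)=f_i(y,t)$ for $y\notin X$, and
$$v_i(y,t)=f_i(y,t)+\theta\bigl(1-f_i(y,q)\bigr)+\theta\,\mathbf 1_{A_y}(t)\quad\text{for }y\in X.$$
Then $|v_i-u_i|\le2\theta=\varepsilon$. For $y\in X$ the terms involving $q$ cancel, and
$$v_i(y,\Lambda_x)=(1-\theta)f_i(y,p_x)+\theta+\theta\Lambda_x(A_y).$$
Write $m=(1-\theta)f_i(x,p_x)$. The value $v_i(y,\Lambda_x)$ equals $m+2\theta$ for $y=x$. It is at most $m+2\theta-\theta^2$ for $y\in X\setminus\{x\}$, and at most $m+\theta$ for $y\notin X$. This proves (2). ∎

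The last example shows that, under the continuum hypothesis, Corollary 1 b) does not extend to dominance by arbitrary Borel probabilities.

**Example 5.** Assume the continuum hypothesis and write $G_1=G_2=[0,1]=\{x_\alpha:\alpha<\omega_1\}$. Choose closed sets $F_\alpha\subseteq[0,1]$ of Lebesgue measure at least $1/2$ that miss the countable sets $\{x_\beta:\beta\le\alpha\}$. The symmetric game $u(x,x_\alpha)=\mathbf 1_{F_\alpha}(x)$ is compact and own-upper semicontinuous.

Let $w$ be own-upper semicontinuous with $\|w-u\|<1/4$. When both players have the set $\{x_\beta:\beta\ge\alpha\}$, strategy $x_\alpha$ always earns less than $1/4$. Lebesgue measure is carried by this set and always earns more than $1/4$. Hence all strategies can be removed in $\omega_1$ rounds.

## 5. Concluding remarks

Among bounded games, those in which transfinite iterated strict dominance can remove everything form a porous set, whatever the strategy sets are. Among bounded compact own-upper semicontinuous games, the conclusion that Dufwenberg and Stegeman obtained from continuity, a unique and nonempty maximal reduction, holds outside a porous set. Termination in $\omega$ rounds and compactness of the outcome cannot be recovered in this way, since each fails on an open set.

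Our methods have two limitations. The perturbations need not be measurable in the opponents' strategies, so we make no genericity claim relative to the class of Borel games. Also, Theorem 3 gives nonemptiness only, and its perturbation need not preserve upper semicontinuity. We do not know whether its quadratic radius can be made linear.
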